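# On the Missing Mass of Top-$k$ and Matroid Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is often used to decide which symbols to keep, such as the $k$ most frequent words or the most frequent label of each input. The true probability of the symbols left out generalizes the missing mass. We study it for $n$ IID draws on $m$ symbols, when the kept set is the empirically heaviest basis of a matroid and ties are broken in a uniformly random order.

We prove that this mass is sub-Gaussian with variance $O(1/n)$, uniformly over distributions, alphabets and matroids, and that it decreases stochastically in $n$. For large $\min\{m,n\}$, the minimax mean squared error of estimating it, for the worst matroid, is $\Theta(\sqrt{\log\min\{m,n\}}/n)$. The variance bound can fail under a fixed tie-breaking order, and for the intersection of two matroids.

## I. Introduction

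### A. Background

Take $n$ IID draws from a distribution $p$ on a finite alphabet $S$ of $m$ symbols, and let $N_s$ count the draws equal to $s$. The missing mass of Good and Turing [1] is $M_0=\sum_s p_s\mathbb I(N_s=0)$. Skorski [2] asked how large its variance can be for given $n$ and $m$. It never exceeds order $1/n$, although $M_0$ is the test error of a rule that overfits completely: keep exactly the symbols seen.

Most rules cannot keep everything, so symbols compete for places. Let $\mathcal B$ be the family of bases of a matroid on $S$. Give each symbol the *score*
$$Y_s=N_s+U_s,$$
with $U_s$ independent and uniform on $[0,1)$, and let $B\in\mathcal B$ have the largest total score. Thus $B$ maximizes the empirical mass, with ties between symbols broken in a uniformly random order. We study
$$M(n)=\sum_{s\notin B}p_s. \tag{1}$$
Examples include:

- **Top-$k$ rules.** The bases are all $k$-sets. Then $M(n)$ is the out-of-vocabulary rate of a vocabulary of size $k$, or the miss rate of a cache holding the $k$ most requested items.
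- **Histogram classifiers.** Symbols are pairs (input, label), and a basis has one label per input. Then $M(n)$ is the test error.
- **Spanning trees.** Symbols are edges, and $M(n)$ is the traffic outside the empirically heaviest tree.

The classical $M_0$ is a limiting case (Remark 1). We ask how much (1) can fluctuate, and how well it can be estimated from the sample that chose $B$.

### B. Related Work

Concentration of $M_0$ at scale $n^{-1/2}$ goes back to [3], [4], with refinements in [5], [6]. McAllester and Ortiz [4] also treat the two-label histogram classifier. The proofs in [4]–[6] compare with a sum of independent terms, a step that [2] identifies as a limitation. For a top-$k$ rule this comparison is unavailable, because whether a symbol is kept depends on all the counts. We know of no earlier $O(1/n)$ variance bound for that rule that is uniform in $k$ and $p$.

We do not use the constant $0.477$ of [2]. Its derivation replaces $1-(1-p_s)^n$ by $np_s$, so it gives an upper bound rather than the maximum.

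The minimax squared error for estimating $M_0$ is $\Theta(1/n)$ [7]. For histogram classifiers, leave-one-out has worst-case squared error of order $n^{-1/2}$ [8, Ch. 24]. Modified Good–Turing estimators for symbols with a given count appear in [9], [10]. A general framework for data-dependent events is given in [11], and Stein-type corrections for data-driven optimization in [12]. Empirical risk minimization need not improve with more data [13].

Three of our tools have precedents. Lemma 6 is a form of the symmetry of cross-derivatives in random utility theory [14]. Identity (10) is in the spirit of second-order Stein formulas [15]. Low-pass kernels and the factor $\sqrt{\log n}$ are known from the estimation of normal mixtures [16], [17].

### C. Summary of Contribution

For the randomized rule (1) we obtain:

- The maximal variance $\Theta(1/n)$ for every $m\ge2$, with sub-Gaussian tails. Up to constants, this extends both results of [4] to all matroids.
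- Stochastic monotonicity in the sample size.
- The optimal worst-case estimation rate for large $m$ and $n$. It exceeds the variance by the factor $\sqrt{\log\min\{m,n\}}$.

We also show that neither the random ties nor the matroid assumption can be dropped from the variance bound. Throughout, $C,c>0$ are absolute constants, which we do not optimize.

## II. Results

### A. Extreme Variance and Concentration

**Theorem 1 (Concentration).** For every matroid, every $p$, every $n\ge1$ and every $\epsilon>0$,
$$\Pr\big[|M(n)-\mathbb EM(n)|>\epsilon\big]\le2e^{-cn\epsilon^2}.$$

**Corollary 1 (Maximal Variance).** For all $m\ge2$ and $n\ge1$,
$$\frac cn\le\sup_{\mathcal B,\,p}\mathbf{Var}[M(n)]\le\frac Cn.$$

The proof uses the following fact, which says that more data never hurts these rules.

**Theorem 2 (Monotonicity).** For every matroid, every $p$ and every $x$, the probability $\Pr[M(n)>x]$ is non-increasing in $n$.

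**Remark 1.** One may prefer never to keep an unseen symbol. Add $d$ symbols of probability zero, and take as bases all sets of the original rank whose part in $S$ is independent. As $d\to\infty$, the places not filled by observed symbols go to the new symbols with probability tending to one. Hence Theorems 1 and 2 also hold for the greedy rule run on observed symbols only. For $\mathcal B=\{S\}$, that rule misses exactly $M_0$.

### B. Optimal Estimation

Let the *threshold* $\theta_s$ be the score that $s$ must exceed to be kept, the other scores being fixed. It is $0$ if $s$ lies in every basis and $\infty$ if $s$ lies in none. For a top-$k$ rule with $k<m$, it is the $k$-th largest of the other scores.

Put $\ell=\min\{m,n\}$, $r_0=\lceil6\ln\ell\rceil$ and $L=\sqrt{r_0}$. For integers $d$ define
$$K_r(d)=\begin{cases}\mathbb I(d=0),& r\le r_0,\\[1mm] \dfrac{\sin(\pi Ld/\sqrt r)}{\pi d}\,e^{-d^2/r},& r\ge r_0.\end{cases}$$
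The second line equals $L/\sqrt r$ at $d=0$, and the two lines agree at $r=r_0$. Let $\kappa(r,j)=K_r(j-r)$ for integers $r\ge0$. Extend $\kappa$ linearly in $r$ between integers, and put $\kappa(\infty,j)=0$. Our estimator is
$$\widehat M=\frac1n\sum_sN_s\big(\mathbb I(s\notin B)+\kappa(\theta_s,N_s)\big). \tag{2}$$
All quantities in (2) are computed from the first $\nu$ draws, where $\nu\sim\mathrm{Poi}(n)$ is conditioned on $\nu\le n$.

The first term of (2) is the empirical mass left out, and the second corrects its bias. For $M_0$ all thresholds equal $1$, and (2) is the Good–Turing formula.

**Theorem 3 (Filtered Good–Turing).** For $m,n\ge2$, every matroid and every $p$,
$$\mathbb E\big(\widehat M-M(n)\big)^2\le\frac{C\sqrt{\ln\ell}}n.$$

**Theorem 4 (Lower Bound).** Let $k\ge C$ and $n\ge k^6$. Consider the top-$k$ rule on $2k$ symbols, or the two-label histogram classifier on $k$ inputs. Every estimator $\widetilde M$ based on the sample and on $B$ satisfies
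$$\sup_p\mathbb E\big(\widetilde M-M(n)\big)^2\ge\frac{c\sqrt{\ln k}}n.$$

Taking $k=\lfloor\ell^{1/6}\rfloor$ gives the exact order.

**Corollary 2 (Minimax Risk).** If $\min\{m,n\}\ge C$, then over matroids on at most $m$ symbols,
$$\sup_{\mathcal B}\,\inf_{\widetilde M}\,\sup_p\,\mathbb E\big(\widetilde M-M(n)\big)^2=\Theta\Big(\frac{\sqrt{\ln\min\{m,n\}}}{n}\Big).$$

### C. Application: No-Go Regimes

As in [2], variance lower bounds show which concentration inequalities cannot hold.

**Proposition 1.** For all large $n$:

(a) There is a top-$k$ rule with a fixed tie-breaking order, and a distribution, for which the missed mass has variance at least $c(\ln n)^2/n$.

(b) There is a distribution on the edges of a bipartite multigraph for which the mass missed by the empirically heaviest perfect matching has variance $1/16+o(1)$, under any tie-breaking rule.

Perfect matchings of a bipartite multigraph are the common bases of two partition matroids. So one extra matroid constraint can destroy concentration entirely.

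## III. Preliminaries

We write $R+s$ for $R\cup\{s\}$ and $a(R)$ for $\sum_{s\in R}a_s$.

**Lemma 1 (Greedy Algorithm [18]).** For distinct scores $y_s$, the heaviest basis is unique. It contains $s$ exactly when $s\notin\operatorname{span}\{v:y_v>y_s\}$, and it maximizes the sum of $\varphi(y_s)$ for every non-decreasing $\varphi$. Moreover, the relation $s'\in\operatorname{span}(H+s)\setminus\operatorname{span}(H)$ is symmetric in $s,s'$.

**Lemma 2 (Entropy Method [19], [20]).** Let $\mathrm{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$.

(a) If $f$ is a bounded function of independent variables, then $\mathrm{Ent}(e^f)\le\sum_s\mathbb E\,\mathbf{Cov}_s[f,e^f]$, where $\mathbf{Cov}_s$ integrates only the $s$-th variable.

(b) If $\mathrm{Ent}(e^{\lambda f})\le v\lambda^2\mathbb Ee^{\lambda f}$ for $|\lambda|\le\lambda_0$, then $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le v\lambda^2$ in that range.

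(c) Let $f$ be a function of independent Poisson counts with total mean $t$, which changes by at most $1$ when one count increases by $1$. Then $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le t\lambda^2$ for $|\lambda|\le1$.

**Lemma 3 (Normal Approximation [21, Ch. 7]).** The total variation distance between $\mathrm{Poi}(\mu)$ and $\mathcal N(\mu,\mu)$ rounded to the nearest integer is at most $C/\sqrt\mu$.

Let $P_\mu(j)=e^{-\mu}\mu^j/j!$. For integers $r\ge0$ put
$$\gamma_\mu(r)=P_\mu(r)/P_r(r)=e^{r-\mu}(\mu/r)^r,\qquad\gamma_\mu(0)=e^{-\mu}.$$

**Lemma 4 (Poisson Estimates).**

(a) If $Y$ is a $\mathrm{Poi}(\mu)$ variable plus an independent uniform on $[0,1)$, then $\min\{\Pr[Y>x],\Pr[Y<x]\}\le\gamma_\mu(\lfloor x\rfloor)$.

(b) $\gamma_\mu(r)(r-\mu)^2e^{4|\sqrt r-\sqrt\mu|}\le C\mu$.

(c) We have
$$j^{3/2}P_\mu(j)\le\mu,\qquad\sum_{j\ge1}\sqrt{P_\mu(j)}\le C\sqrt\mu,\qquad\Big(\sum_{j\ge0}\sqrt{P_\mu(j)}\Big)^2\max_jP_\mu(j)\le C.$$

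*Proof.* Part (a) is the Chernoff bound.

For (b), let $h=|\sqrt r-\sqrt\mu|$. The inequality $\ln x\le2(\sqrt x-1)$ gives $\gamma_\mu(r)\le e^{-h^2}$. If $\mu\ge1$, then $|r-\mu|\le\sqrt\mu\,h(h+2)$ and the claim follows. If $\mu<1$, the left side is at most $e^4\mu^2$ for $r=0$, and at most $\mu(e/r)^rr^2e^{4\sqrt r}$ for $r\ge1$.

For (c), Stirling's formula gives $P_\mu(j)\le P_j(j)\le(j+1)^{-1/2}$. With $jP_\mu(j)=\mu P_\mu(j-1)$ this yields the first claim. At the mode it yields $\max_jP_\mu(j)\le C(1+\mu)^{-1/2}$. Cauchy–Schwarz with weights $1+(j-\mu)^2/(1+\mu)$ gives $\sum_j\sqrt{P_\mu(j)}\le C(1+\mu)^{1/4}$. This proves the third claim, and the second for $\mu\ge1$. For $\mu<1$ and $j\ge1$, use $P_\mu(j)\le\mu/j!$. ∎

## IV. Proofs

### A. Swaps and Reciprocity

In the *Poisson model* the sample size is $\nu\sim\mathrm{Poi}(t)$. Put $\mu_s=tp_s$. The scores are then independent, with densities $\rho_s(x)=P_{\mu_s}(\lfloor x\rfloor)$. Call $s$ *active* if it lies in some bases but not in all. The scores of inactive symbols do not affect $B$. The statements below hold almost surely.

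**Lemma 5 (Single Swap).**

(a) For active $s$ there are a set $R_s$ and an active *partner* $s^*$, both determined by the scores other than $Y_s$, such that $\theta_s=Y_{s^*}$. Moreover, $B=R_s+s$ if $Y_s>\theta_s$, and $B=R_s+s^*$ otherwise.

(b) For active $s\ne s'$ there is an interval $I_{ss'}=I_{s's}$, determined by the scores other than $Y_s,Y_{s'}$, such that $s^*=s'$ exactly when $Y_{s'}\in I_{ss'}$. On that event $R_s$ equals a set $R_{ss'}=R_{s's}$ determined by the same scores.

(c) If $I_{ss'}$ has positive length, then $\theta_s$ is the point of its closure nearest to $Y_{s'}$. Otherwise $\theta_s$ does not depend on $Y_{s'}$.

*Proof.* (a) Let $R_s$ and $D_s$ be the heaviest bases after contracting and deleting $s$, respectively. By Lemma 1, $R_s\subset D_s$. Their sizes differ by one, so $D_s=R_s+s^*$ for some $s^*$. The basis $B$ is the heavier of $R_s+s$ and $D_s$.

(b) Put $H_x=\{v\ne s,s':Y_v>x\}$ and
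$$I_{ss'}=\{x\ge0:\ s'\in\operatorname{span}(H_x+s)\setminus\operatorname{span}(H_x)\}.$$
This is an interval because $H_x$ decreases in $x$. Lemma 1 shows that it is symmetric in $s,s'$, and that $s'\in D_s\setminus R_s$ exactly when $Y_{s'}\in I_{ss'}$. In that case $R_s$ is the heaviest $R\subset S\setminus\{s,s'\}$ for which both $R+s$ and $R+s'$ are bases. This description is symmetric.

(c) The threshold $\theta_s=Y(D_s)-Y(R_s)$ is a difference of two maxima of linear functions. So it is continuous in $Y_{s'}$, with slope $\mathbb I(s'\in D_s\setminus R_s)$. It equals $Y_{s'}$ on $I_{ss'}$ and has slope zero elsewhere. ∎

One symbol can be the partner of very many others, as happens at the cutoff of a top-$k$ rule. The next identity lets us move any cost from a partner back to the symbol itself. Sums involving $s^*$ run over active $s$.

**Lemma 6 (Reciprocity).** In the Poisson model, for every measurable $\phi\ge0$,
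$$\sum_s\mathbb E\big[\rho_s(\theta_s)\,\phi(R_s,\theta_s,s,s^*)\big]=\sum_s\mathbb E\big[\rho_s(\theta_s)\,\phi(R_s,\theta_s,s^*,s)\big].$$
The same holds for signed $\phi$ if the sums for $|\phi|$ are finite.

*Proof.* Split according to the value $s'$ of $s^*$, and integrate $Y_{s'}$. By Lemma 5(b), the left side equals
$$\sum_{s\ne s'}\mathbb E\int_{I_{ss'}}\rho_s(x)\rho_{s'}(x)\,\phi(R_{ss'},x,s,s')\,dx.$$
Now exchange the names of $s$ and $s'$. ∎

### B. Proof of Theorem 2

Let $g$ be bounded and non-decreasing. Write $a_n=\mathbb Eg(p(B))$ for sample size $n$, and let $\Phi(t)=e^{-t}\sum_na_nt^n/n!$ be its Poisson version. Put
$$\delta_s=g(p(R_s+s))-g(p(R_s+s^*)).$$

For $x=r+u$ with $r=\lfloor x\rfloor$, we have $\Pr[Y_s>x]=u\Pr[N_s\ge r+1]+(1-u)\Pr[N_s\ge r]$. Hence
$$\frac{\partial}{\partial t}\Pr[Y_s>x]=\rho_s(x)\Big(up_s+\frac{(1-u)r}t\Big).$$
Write $\theta_s=r_s+u_s$ in the same way. The product rule and Lemma 5(a) give
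$$\Phi'(t)=\sum_s\mathbb E\Big[\rho_s(\theta_s)\Big(u_sp_s+\frac{(1-u_s)r_s}t\Big)\delta_s\Big].$$
The terms are bounded, since $rP_\mu(r)\le\mu$. Exchanging $s$ and $s^*$ changes the sign of $\delta_s$. Averaging the two sides of Lemma 6 therefore cancels the second summand and leaves
$$\Phi'(t)=\mathbb E\Big[\frac12\sum_s\mathbb I(N_s=r_s)\,u_s\,(p_s-p_{s^*})\,\delta_s\Big].$$
Here we used that $\rho_s(\theta_s)$ is the probability of $N_s=r_s$ given the other scores.

The expression in brackets is a bounded, non-negative function of the scores, and it does not involve $t$. So $e^t\Phi'(t)$ is a power series with non-negative coefficients. These coefficients are $(a_{n+1}-a_n)/n!$. Thus $p(B)=1-M(n)$ increases stochastically. ∎

### C. Proof of Theorem 1

We start in the Poisson model, with $W=\mu(B)=t(1-M(\nu))$.

*1) Truncated weights.* Fix $b\ge1$, let $a_s=\min\{\mu_s,b\}$, and put $W_b=a(B)$. Let $|\lambda|\le b^{-1/2}$.

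As a function of $Y_s$, the variable $e^{\lambda W_b}$ takes two values. Let $E_s$ be the larger one. The logarithm of their ratio is $h_s=|\lambda||a_s-a_{s^*}|$. With $r_s=\lfloor\theta_s\rfloor$, Lemmas 2(a) and 4(a) give
$$\mathrm{Ent}(e^{\lambda W_b})\le\sum_s\mathbb E\big[\gamma_{\mu_s}(r_s)E_sh_s^2\big]. \tag{3}$$

Put $d_v(r)=|\lambda||a_v-\min\{r,b\}|$, so that $h_s\le d_s(r_s)+d_{s^*}(r_s)$. We have $\gamma_{\mu_s}(r_s)=\rho_s(\theta_s)/P_{r_s}(r_s)$, and $E_sh_s^2$ is symmetric in $s,s^*$. By Lemma 6, the events $d_s\ge d_{s^*}$ and $d_{s^*}\ge d_s$ contribute equally to the sum in (3). On the first event, $h_s\le2d_s$ and $E_s\le e^{2d_s}e^{\lambda W_b}$. Hence
$$\mathrm{Ent}(e^{\lambda W_b})\le8\sum_s\mathbb E\big[\gamma_{\mu_s}(r_s)\,d_s(r_s)^2e^{2d_s(r_s)}\,e^{\lambda W_b}\big].$$

Since $|\lambda|\sqrt b\le1$, we have both $d_s(r)\le|\lambda||r-\mu_s|$ and $d_s(r)\le2|\sqrt r-\sqrt{\mu_s}|$. By Lemma 4(b), the right side is at most $Ct\lambda^2\mathbb Ee^{\lambda W_b}$. Lemma 2(b) gives
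$$\ln\mathbb Ee^{\lambda(W_b-\mathbb EW_b)}\le Ct\lambda^2,\qquad|\lambda|\le b^{-1/2}. \tag{4}$$

*2) Removing the truncation.* Given $0<|\lambda|\le1$, choose $b=\lambda^{-2}$. Write $W=W_b+F+\xi$, where
$$F=\sum_{s\in B}(N_s-b)_+,\qquad|\xi|\le\Xi:=\sum_{s\in S}\big|(\mu_s-b)_+-(N_s-b)_+\big|.$$
By Lemma 1, $F$ is the maximum of the same sum over all bases. So Lemma 2(c) applies to $F$, and it applies to $\Xi$ directly.

If $\mu_s\ge b/2$, the $s$-th term of $\Xi$ has mean at most $\sqrt{\mu_s}\le\mu_s\sqrt{2/b}$. Otherwise it is at most $(N_s-\mu_s)^2/(4(b-\mu_s))$, whose mean is at most $\mu_s/(2b)$. Thus $\mathbb E\Xi\le2t|\lambda|$, and
$$\ln\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le2|\lambda|\,\mathbb E\Xi+t\lambda^2\le5t\lambda^2.$$

Hölder's inequality for the three parts gives $\ln\mathbb Ee^{\lambda(W-\mathbb EW)}\le Ct\lambda^2$ for $|\lambda|\le1/3$. For larger $|\lambda|$ this holds because $0\le W\le t$. With $\overline M(t)=\mathbb EM(\nu)$, we conclude that
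$$\Pr\big[|M(\nu)-\overline M(t)|>\epsilon\big]\le2e^{-ct\epsilon^2}. \tag{5}$$

*3) Fixed sample size.* By Theorem 2, $\Pr[M(\nu)>x]\ge\Pr[\nu\le n]\Pr[M(n)>x]$. The lower tail is treated likewise, using $\nu\ge n$. Therefore
$$\Pr\big[|M(n)-\overline M(t)|>\epsilon\big]\le\frac{2e^{-ct\epsilon^2}}{\min\{\Pr[\nu\le n],\Pr[\nu\ge n]\}}. \tag{6}$$
For $t=n$ the denominator is at least $1/2$, because $n$ is a median of $\mathrm{Poi}(n)$. Integrating gives $|\mathbb EM(n)-\overline M(n)|\le C/\sqrt n$. Recentering and decreasing $c$ proves the theorem. ∎

### D. Proof of Corollary 1

The upper bound follows from Theorem 1. For the lower bound, use the top-$1$ rule with $p=(\frac12+\delta,\frac12-\delta,0,\dots,0)$ and $\delta=1/(8\sqrt n)$. By Pinsker's inequality, the law of the sample is within total variation $1/4$ of its law for $\delta=0$. So each of the first two symbols is kept with probability at least $1/4$, and $\mathbf{Var}[M(n)]\ge\frac3{16}(2\delta)^2$. ∎

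### E. Proof of Theorem 3

Consider (2) first in the unconditioned Poisson model with $t=n$. Then
$$n(\widehat M-M(\nu))=\sum_sG_s(\theta_s,Y_s),\qquad G_s(x,y)=(j-\mu_s)\mathbb I(y<x)+j\kappa(x,j),$$
where $j=\lfloor y\rfloor$. Terms with $\mu_s=0$ vanish. Put
$$e_s(x)=\mathbb EG_s(x,Y_s),\qquad\Gamma_s(x,y)=G_s(x,y)-e_s(x),\qquad\Delta_s=\Gamma_s(\theta_s,Y_s).$$
Given the other scores, $\Delta_s$ has mean zero. Steps 1–3 concern one symbol, and we drop its index.

*1) Bias.* We claim that
$$\sup_x|e(x)|\le C\min\{\mu,\sqrt\mu\}\,e^{-r_0/12}. \tag{7}$$
The function $e$ is linear between integers, and $e(\infty)=0$. Since $\mathbb E[(N-\mu)\mathbb I(N<r)]=-\mu P_\mu(r-1)$,
$$e(r)=\mu\big(\mathbb EK_r(N+1-r)-P_\mu(r-1)\big).$$
This vanishes for $r\le r_0$, so let $r>r_0$.

Suppose $\mu<r/4$. Then $\Pr[N+1>r/2]\le2^{1-r/2}e^\mu\le2e^{-r/11}$. As $|K_r(d)|\le e^{-d^2/r}$, we get $|e(r)|\le5\mu e^{-r/11}$. This implies (7), because $\mu\le\sqrt r\min\{\mu,\sqrt\mu\}$.

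Suppose $\mu\ge r/4$, so that $\mu>1$. Let $\Omega=\pi L/\sqrt r$, and write $e^{-d^2/r}=\mathbb Ee^{i\zeta d}$ with $\zeta\sim\mathcal N(0,2/r)$. Fourier inversion for the sequence $P_\mu(r-1+d)e^{-d^2/r}$ gives
$$|e(r)|\le\frac\mu{2\pi}\,\mathbb E\int_{\Omega<|\omega|\le\pi}e^{-\mu(1-\cos(\omega+\zeta))}\,d\omega.$$
Use $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$. The integral is always at most $C\mu^{-1/2}$. When $|\zeta|\le\Omega/2$, it is at most $C\mu^{-1/2}e^{-r_0/8}$. Also $\Pr[|\zeta|>\Omega/2]\le2e^{-\pi^2r_0/16}$. This proves (7).

Since $\sum_s\min\{\mu_s,\sqrt{\mu_s}\}\le\sqrt{n\ell}$, the choice of $r_0$ gives $\sum_s|e_s(\theta_s)|\le C\sqrt n$.

*2) Diagonal terms.* By Lemma 4(c),
$$\mathbb E[N^2K_r(N-r)^2]\le\mu\sum_j\sqrt j\,K_r(j-r)^2\le CL\mu.$$
For $r\le r_0$ the last step is immediate. For $r>r_0$, use $\sqrt j\,e^{-2(j-r)^2/r}\le C\sqrt r$ and Parseval's identity $\sum_d(\sin(\Omega d)/\pi d)^2=L/\sqrt r$. Hence $\mathbb E\Delta_s^2\le CL\mu_s$.

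*3) Sensitivity to the threshold.* Define
$$A(x,z)=\frac{\partial}{\partial x}\mathbf{Cov}\big[G(x,Y),\mathbb I(Y>z)\big].$$
We claim that
$$\int_0^\infty A(x,z)^2\,dx\le CL\mu\,\rho(z). \tag{8}$$
It suffices to prove the following. If $T$ is $[0,z)$, $(z,\infty)$ or $[0,\infty)$, and $\rho^*=\sup_T\rho$, then
$$\int_0^\infty\Big(\frac{\partial}{\partial x}\mathbb E\big[G(x,Y)\mathbb I(Y\in T)\big]\Big)^2dx\le CL\mu\rho^*. \tag{9}$$

Indeed, take $T=(z,\infty)$ if $z\ge\mu$, and $T=[0,z)$ otherwise. Then $\rho^*\le\rho(z)$ by unimodality. Up to sign, the covariance is $\mathbb E[G\,\mathbb I(Y\in T)]-\Pr[Y\in T]\,\mathbb EG$. Apply (9) to both terms. For the second, Lemma 4(c) gives
$$\Pr[Y\in T]^2\sup\rho\le\rho^*\Big(\int\sqrt\rho\Big)^2\sup\rho\le C\rho^*.$$

We now prove (9). The first summand of $G$ contributes the derivative $(\lfloor x\rfloor-\mu)\rho(x)\mathbb I(x\in T)$, whose square integrates to at most $\mu\rho^*$.

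For the second summand, let $w_j=\Pr[N=j,\,Y\in T]$ and $g_j=jw_j$. This summand contributes the linear interpolation of $Q(r)=\sum_jg_jK_r(j-r)$, and
$$Q(r+1)-Q(r)=\sum_{j\ge0}(g_{j+1}-g_j)K_{r+1}(j-r)+\sum_{j\ge1}g_j(K_{r+1}-K_r)(j-r).$$
We need two kernel bounds, for $j\ge1$:
$$\sum_rK_r(j-r)^2\le\frac{CL}{\sqrt j},\qquad\sum_r\big((K_{r+1}-K_r)(j-r)\big)^2\le\frac{CL}{j^2}.$$

The first follows from $|K_r(d)|\le\min\{1,L/\sqrt r,1/|d|\}$, by treating $r\ge j/2$ and $r<j/2$ separately. In the second, only $r\ge r_0$ contributes. There, differentiating in $r$ for fixed $d$ gives $|(K_{r+1}-K_r)(d)|\le CLr^{-3/2}e^{-d^2/(4r)}$. Since $L\le\sqrt r$, the sum is at most
$$CL\sum_{r\ge1}r^{-5/2}e^{-(j-r)^2/(2r)}\le CL/j^2.$$

Put $h_j=j^{3/4}w_j$. Then $(j+1)^{-1/4}|g_{j+1}-g_j|\le|h_{j+1}-h_j|+w_j\mathbb I(j\ge1)$. Minkowski's inequality now gives
$$\Big(\sum_r(Q(r+1)-Q(r))^2\Big)^{1/2}\le C\sqrt L\Big(\sum_{j\ge0}|h_{j+1}-h_j|+\sum_{j\ge1}w_j\Big).$$
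The sequence $h_j$ is the product of the log-concave sequences $j^{3/4}$, $P_\mu(j)$ and $\Pr[Y\in T\mid N=j]$. It is therefore unimodal, and the first sum is at most $2\max_jh_j$. Since $w_j^2\le\rho^*P_\mu(j)$, Lemma 4(c) bounds both sums by $C\sqrt{\mu\rho^*}$. This proves (9).

*4) Cross terms.* Fix $s\ne s'$ and condition on the remaining scores. If either symbol is inactive, or if $I=I_{ss'}$ has length zero, then one of $\Delta_s,\Delta_{s'}$ depends only on its own score. Their product then has mean zero.

Otherwise let $a$ be the left endpoint of $I$. By Lemma 5(c), almost surely
$$\Delta_s=\Gamma_s(a,Y_s)+\int_I\mathbb I(Y_{s'}>x)\,\Gamma_s(dx,Y_s),$$
and likewise for $s'$. Each of the two terms has mean zero in $Y_s$. So in the mean of $\Delta_s\Delta_{s'}$, only the product of the two integrals survives.

The signed measure $\Gamma_s(dx,y)\rho_s(y)\,dy$ is finite, because $\sum_r|K_r(j-r)|\le C(j+1)$. It has the form $dx\,\sigma_x(dy)$, where $\sigma_x$ is a point mass at $x$ plus a density, and $\sigma_x((z,\infty))=A_s(x,z)$. By Fubini's theorem,
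$$\mathbb E[\Delta_s\Delta_{s'}\mid\text{remaining scores}]=\iint_{I\times I}A_s(x,z)A_{s'}(z,x)\,dx\,dz. \tag{10}$$
By Cauchy–Schwarz and (8), this is at most
$$CL\Big(\mu_s\mu_{s'}\int_I\rho_s\int_I\rho_{s'}\Big)^{1/2}\le CL\Big(\mu_s\int_I\rho_{s'}+\mu_{s'}\int_I\rho_s\Big).$$
Lemma 5(b) gives $\mathbb E\int_I\rho_{s'}=\Pr[s^*=s']$, and these probabilities sum to one over $s'$. So all cross terms together contribute at most $CLn$.

*5) Concluding the result.* We have shown that $\mathbb E(\widehat M-M(\nu))^2\le CL/n$ in the Poisson model. By (5), the same bound holds for $\mathbb E(\widehat M-\overline M(n))^2$. Conditioning on $\nu\le n$ at most doubles it. Finally, $\mathbb E(M(n)-\overline M(n))^2\le C/n$ by (6). ∎

### F. Proof of Theorem 4

Put $J=\lfloor\frac12\sqrt{\ln k}\rfloor$. If the theorem fails, there is a sequence with $k\to\infty$ and $n\ge k^6$ along which some estimators have worst-case squared error $o(J/n)$. Asymptotic notation below refers to this sequence.

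*1) Two priors.* Let $V$ be $\eta$ plus independent standard normal noise. Under prior 0, let $\eta\sim\mathcal N(0,1)$. Then $\eta$ given $V$ is $\mathcal N(V/2,1/2)$, so $\mathbb E_0[\cos2j\eta\mid V]=e^{-j^2}\cos jV$. Define
$$u(\eta)=\sum_{j=1}^J\big(e^{j^2}\cos2j\eta-e^{-j^2}\big),\qquad\tau(v)=\sum_{j=1}^J\big(\cos jv-e^{-j^2}\big).$$
Then $\mathbb E_0[u\mid V]=\tau(V)$ and $\mathbb E_0\tau=0$. Also $\mathbb E_0\tau^2\le CJ$, because $V$ modulo $2\pi$ has a bounded density.

Prior 1 has density $1+\delta u$ relative to prior 0, where $\delta=c_0/\sqrt{kJ}$. Since $e^{J^2}\le k^{1/4}$, we have $|\delta u|\le1/2$ for large $k$. Both priors are symmetric. The two laws of $V$ have $\chi^2$-divergence $\delta^2\mathbb E_0\tau^2\le Cc_0^2/k$. Fix $c_0$ so small that the laws of $2k$ independent copies of $V$ are within total variation $1/10$.

Let $\psi_a=\mathbb E_a[\eta\operatorname{sign}V]$ for $a=0,1$. Gaussian integration by parts gives $\psi_a=\mathbb E_a|V|-2f_a(0)$, where $f_a$ is the density of $V$. Therefore, for large $J$,
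$$\psi_0-\psi_1=\delta\big(2f_0(0)\tau(0)-\mathbb E_0[|V|\tau(V)]\big)\ge\delta(cJ-C\sqrt J)\ge c'\sqrt{J/k}. \tag{11}$$

*2) Reduction for the top-$k$ rule.* Draw $2k$ independent pairs $(\eta_i,V_i)$ under prior $a$. Define $\beta$ by $2k\beta=n+20\sqrt n$. Let $\mu_i=\beta+\sqrt\beta\,\eta_i$, and let $N_i$ be $\beta+\sqrt\beta\,V_i$ rounded to the nearest integer.

With probability $1-o(1)$, all $|\eta_i|\le\ln n$. By Lemma 3, the counts are then within total variation $O(k\ln n/\sqrt\beta)=o(1)$ of independent $\mathrm{Poi}(\mu_i)$ variables. So we may couple them with a Poisson sample of intensity $t=\sum_i\mu_i=n+O_P(\sqrt n)$ from $p=\mu/t$. Two counts tie with probability $O(k^2/\sqrt\beta)=o(1)$.

Let $\varepsilon_i=1$ for the $k$ largest $V_i$, and $\varepsilon_i=-1$ otherwise. With probability $1-o(1)$,
$$M(\nu)=\frac12-\frac{\sqrt\beta}{2t}\sum_i\eta_i\varepsilon_i.$$
By symmetry of the priors, only $O_P(\sqrt k)$ indices have $\varepsilon_i\ne\operatorname{sign}V_i$. With probability $1-o(1)$ all of them have $|V_i|\le1$, and then $\mathbb E_a[|\eta_i|\mid V_i]\le C$. Hence $\sum_i\eta_i\varepsilon_i=2k\psi_a+O_P(\sqrt k)$.

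Since $t-n=O_P(\sqrt n)$, inequalities (5) and (6) give $M(n)-M(\nu)=O_P(n^{-1/2})$. Consequently,
$$M(n)=\frac12-\frac{k\sqrt\beta}n\,\psi_a+O_P(n^{-1/2}).$$
By (11), the centres for $a=0$ and $a=1$ differ by at least $c\sqrt{J/n}$.

*3) The test.* From $(V_i)$, form the counts and arrange the corresponding draws in random order. By Chebyshev's inequality, there are at least $n$ draws with probability at least $0.99-o(1)$. Run the estimator on the first $n$, and choose the prior whose centre is nearer to its output.

Since $J\to\infty$, this test errs with probability at most $0.01+o(1)$ under each prior. That contradicts the total variation bound $1/10$.

*4) Histogram classifier.* Use $k$ pairs $(\eta_i,V_i)$ and independent standard normal variables $\zeta_i$. Put $\mu_{i,\pm}=\beta\pm\sqrt{\beta/2}\,\eta_i$, and obtain $N_{i,\pm}$ by rounding $\beta+\sqrt{\beta/2}\,(\zeta_i\pm V_i)$. Given $\eta_i$, the two unrounded variables are independent normals of variance $\beta$, so the same coupling applies. Now $t=2k\beta$, and with probability $1-o(1)$,
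$$M(\nu)=\frac12-\frac{\sqrt{\beta/2}}t\sum_i\eta_i\operatorname{sign}V_i.$$
The centres again differ by at least $c\sqrt{J/n}$, and Step 3 applies unchanged. ∎

### G. Proof of Proposition 1

(a) Take $\lfloor n/2\rfloor$ light symbols of probability $1/n$. Spread the remaining mass evenly over $b=\lceil2n/\ln n\rceil$ heavy symbols. Each has probability $\alpha/n$, with $\alpha=\frac14\ln n+o(1)$. Break ties in favour of heavy symbols.

Let $D_1$ and $D_2$ count the distinct light and heavy symbols seen. Then $b-\mathbb ED_2=n^{3/4-o(1)}$. Choose $k=\lfloor\mathbb ED_1+(b+\mathbb ED_2)/2\rfloor$. By McDiarmid's inequality, $D_1+D_2\le k\le D_1+b$ with probability $1-O(n^{-4})$.

On this event the rule keeps $D_1$ light and $k-D_1$ heavy symbols. It therefore misses the mass $1-\alpha k/n+(\alpha-1)D_1/n$. Summing the covariances of the indicators gives
$$\mathbf{Var}[D_1]=n\big(\tfrac12e^{-1}-\tfrac34e^{-2}+o(1)\big).$$
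The constant is positive, which proves (a).

(b) Take a cycle with $2n^3$ edges, alternately called odd and even. Give one odd edge probability $1/2$ and the other odd edges probability zero. Replace each even edge by a bundle of $n$ parallel copies, and spread the remaining mass evenly over all copies.

A perfect matching uses either all odd edges or one copy from each bundle. It misses mass $1/2$ or $1-1/(2n)$, respectively. With probability $1-O(1/n)$, no bundle receives two draws. The odd matching then wins if its heavy edge has more than $n/2$ draws, and loses if it has fewer. Each case has probability $1/2-o(1)$, so the variance tends to $1/16$. ∎

## V. Conclusion

The dimension-free concentration of the missing mass extends to empirical selection under any matroid constraint, provided ties are broken at random. Estimation is slightly harder than for $M_0$: for large samples and alphabets, its worst-case squared error carries an unavoidable factor $\sqrt{\log\min\{m,n\}}$. The exact leading constant of the maximal variance, and the matroids and distributions that attain it, remain open.
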